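# The Approximation Ratio of the Log-Determinant DAG Projection

Claude

*Autonomous unpublished manuscript*

## Abstract

The contextual DAG network of Thompson, Bonilla, and Kohn (2024) maps a weighted graph on $p$ nodes to a directed acyclic graph (DAG) by following a path of log-determinant penalized problems. Existing guarantees concern convergence and feasibility. This paper determines how far the output can be from the true projection. We work under the conditions of their convergence theorem, with each problem on the path solved to stationarity. Lowering the path coefficient to $\mu$ gives a squared error of at most $4+c\log(1/\mu)$ times that of the nearest DAG. The best possible $c$ tends to $1/4$ as the decay factor tends to one. Suppose the log-determinant parameter lies in $[2,p]$ and the input has squared distance at least $\delta$ from the DAGs, where $0<\delta\le p^{-4}$. Then gradient descent, run down the whole path and thresholded, has worst-case approximation ratio $\Theta(\min\{p\log(1/\delta),p^2\})$. Finally, we construct inputs that one edge deletion makes acyclic, but on which gradient descent with step size at most $1/p$ discards all but a vanishing fraction of the squared norm.

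## 1 INTRODUCTION

Smooth characterizations of acyclicity (Zheng et al., 2018; Bello et al., 2022) make it possible to search over directed acyclic graphs (DAGs) by gradient descent. Thompson et al. (2024) use one to build a neural network whose output is always a DAG. Hidden layers turn contextual features into a weighted adjacency matrix $\tilde W$, and a projection layer aims to return the closest sparse DAG. The same layer underlies a later Bayesian method (Thompson et al., 2025).

The closest DAG is NP-hard to compute. The layer instead follows a path of penalized problems, solving each one locally from the previous solution. Its analysis shows that gradient descent converges on each problem and that the $\ell_1$ step preserves acyclicity. It leaves open whether the output is close to the input whenever some DAG is.

We answer this question with upper and lower bounds that match up to constant factors. To see what drives them, picture one edge shared by many cycles, each of which also has a lighter edge of its own. The right repair is to delete the shared edge. However, the penalty weights a cycle by the product of its squared edge weights, so different cycles become visible at different points on the path. The shared edge then competes with only a few lighter edges at a time, and it survives every contest. The total error is governed by how long the contests can go on.

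Under the input conditions of Thompson et al. (2024, Theorem 1), and with stationary solutions at every step, our results are as follows.

1. We prove an approximation guarantee for any solver that does not increase the penalized objective, and extend it through the $\ell_1$ step.
2. We construct inputs on which every local solver matches this guarantee up to a constant factor. For gradient descent with log-determinant parameter in $[2,p]$, the limiting worst-case ratio is $\Theta(p\log p)$ on inputs at squared distance at least $p^{-4}$ from the DAGs. It is $\Theta(p^2)$ without this restriction on the distance.
3. We construct inputs with three distinct edge weights on which one deletion suffices, yet gradient descent with step size at most $1/p$ loses almost all of the squared norm.

These are worst-case statements about the layer, and we make no claim about the statistical accuracy of a trained network. The input conditions also exclude the heuristic choice of log-determinant parameter $s=1$ that Thompson et al. suggest for practice.

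## 2 DAG PROJECTION

### 2.1 Projection Problem

Let $\tilde W\in\mathbb R^{p\times p}$ have zero diagonal and contain a cycle. Define

$$\Delta:=\min_{W\in\mathrm{DAG}}\|W-\tilde W\|_F^2>0 .$$

Computing $\Delta$ is the minimum feedback arc set problem with costs $\tilde w_{jk}^2$. The *approximation ratio* of a matrix $W$ is $\|W-\tilde W\|_F^2/\Delta$.

We call $\tilde W$ *admissible* for $s$ if

$$|\tilde w_{jk}|\le1\ \text{ for all }j,k\qquad\text{and}\qquad s\ge1+\max(\|\tilde W\|_1,\|\tilde W\|_\infty),$$

where the two norms are the largest absolute column and row sums. These are the conditions of Thompson et al. (2024, Theorem 1). When $s\ge p$, the first implies the second.

### 2.2 Path-Following Algorithm

Let $\mathbb W^s$ be the set of matrices $W$ for which $W\circ W$ has spectral radius below $s$. On this set, define

$$h(W):=-\log\det(I-W\circ W/s),\qquad f_\mu(W):=\frac\mu2\|W-\tilde W\|_F^2+h(W).$$

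The algorithm starts at $W^{(0)}=0$. At step $t\ge1$ it minimizes $f_{\mu_t}$ from $W^{(t-1)}$, where $\mu_t=\alpha^{t-1}$. We assume $\alpha\in[1/2,1)$ throughout, which includes the default $\alpha=1/2$. We distinguish three kinds of run.

- In a *descent run*, $W^{(t)}\in\mathbb W^s$ is a stationary point of $f_{\mu_t}$, and $f_{\mu_t}(W^{(t)})\le f_{\mu_t}(W^{(t-1)})$.
- A *local run* is a descent run in which $W^{(t)}$ and $W^{(t-1)}$ lie in the same connected component of $\{W\in\mathbb W^s:f_{\mu_t}(W)\le f_{\mu_t}(W^{(t-1)})\}$.
- In a *gradient run*, $W^{(t)}$ is an accumulation point of gradient descent on $f_{\mu_t}$, started at $W^{(t-1)}$ with constant step size $\eta\in(0,1/4]$.

Every gradient run is local (Lemma 2). For $p\ge4$, the range of $\eta$ includes both the theoretical step sizes of Thompson et al. and their practical choice $1/p$.

After finitely many steps the iterate still has cycles, so it is thresholded. As in Ng et al. (2020), we delete all entries of magnitude at most $\theta$, using the smallest $\theta\ge0$ that leaves a DAG. We write $\hat W^{(T)}$ for the result of thresholding $W^{(T)}$.

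## 3 APPROXIMATION GUARANTEES

### 3.1 log det Projection

Set

$$\beta:=\frac{1-\alpha}{\alpha}\le1,\qquad \bar c_\alpha:=\frac{\beta}{4\log(1/\alpha)} .$$

Then $\bar c_\alpha<0.37$, and $\bar c_\alpha\to1/4$ as $\alpha\to1$. Theorem 1 bounds the error before and after thresholding. It is proved in Appendix A.

**Theorem 1.** *Let $\tilde W$ be admissible for $s$, and let $\Lambda=\log(2sp^4/\Delta)$.*

*(a) For every descent run and every $T\ge1$,*
$$\|W^{(T)}-\tilde W\|_F^2\le\big(4+\bar c_\alpha\log(1/\mu_T)\big)\Delta .$$

*(b) For every descent run and every $T$ with $\log(1/\mu_T)\ge p\Lambda$,*
$$\|\hat W^{(T)}-\tilde W\|_F^2\le\Big(5+\sqrt{\bar c_\alpha p\Lambda}\Big)^2\Delta .$$

*(c) For every gradient run and every $T\ge1$, each entry of $\hat W^{(T)}-\tilde W$ has magnitude at most $\sqrt{2\Delta}$, and*
$$\|\hat W^{(T)}-\tilde W\|_F^2\le p^2\Delta .$$

Part (a) does not depend on $p$. With the defaults $\alpha=1/2$ and $T=10$, it gives a ratio of at most $6.25$, although the iterate is not yet acyclic. Parts (b) and (c) concern exact DAGs.

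### 3.2 $\ell_1$ Projection

The full layer handles $n$ inputs together and then projects onto the ball $n^{-1}\sum_i\|W_i\|_{\ell_1}\le\lambda$, where $\|\cdot\|_{\ell_1}$ is the entrywise norm. Let $\Delta_i$ be the squared distance from $\tilde W_i$ to the DAGs. Let $\Delta^\star$ be the minimum of $\sum_i\|W_i-\tilde W_i\|_F^2$ over tuples of DAGs in the ball.

**Proposition 1.** *Let $\hat W_1,\dots,\hat W_n$ be DAGs with $\|\hat W_i-\tilde W_i\|_F^2\le r\Delta_i$ for some $r\ge1$. Their projection $W_1^\star,\dots,W_n^\star$ onto the ball consists of DAGs and satisfies*
$$\sum_{i=1}^n\|W_i^\star-\tilde W_i\|_F^2\le(r+1)\Delta^\star .$$

Appendix B gives the proof. Splitting the projection into two steps therefore adds at most one to the ratio. When $\lambda$ is large, the second step does nothing, so the lower bounds below also apply to the full layer.

## 4 WORST-CASE EXAMPLES

### 4.1 Matching Lower Bounds

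Define

$$g_\alpha(x):=\tfrac14-(1-x)^2-x(1-x)\big(2\log(2x)+\beta\big).$$

Its derivative $(2x-1)(2\log(2x)+\beta)$ is positive on $(1/2,1]$, and $g_\alpha(1/2)<0<g_\alpha(1)$. Let $x_\alpha$ be its root in $(1/2,1)$, and set $\underline c_\alpha:=x_\alpha(1-x_\alpha)$. Since $g_\alpha(0.88)>0$, we have $\underline c_\alpha>0.1$. As $\alpha\to1$, we have $x_\alpha\to1/2$ and hence $\underline c_\alpha\to1/4$.

**Theorem 2.** *Fix $\rho\in(0,\underline c_\alpha)$. There are constants $\gamma,C>0$, depending only on $\alpha$ and $\rho$, with the following property. For every $s\ge2$ and all integers $K\ge C$ and $J\ge\gamma^{-1}\log(4s)$, there is an admissible input on $p=K+J+1$ nodes with*
$$\Delta=\frac{\gamma^4e^{-\gamma J}}{(4KJ)^2}$$
*whose nearest DAG is obtained by deleting one edge. For every local run and every $T\ge1$, the output $\hat W^{(T)}$ keeps that edge and deletes $KJ$ others. Moreover,*
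$$\|\hat W^{(T)}-\tilde W\|_F^2\ge(\rho\gamma KJ-C)\Delta$$
*and*
$$\|W^{(T)}-\tilde W\|_F^2\ge\Big(\rho\min\Big\{\gamma KJ,\ \log\frac{\Delta}{s^3\mu_T}\Big\}-C\Big)\Delta .$$

The proof, in Appendix C, shows that a barrier in the objective protects the shared edge at every step. No local solver and no choice of $T$ avoids the first bound. The second bound shows that the path itself incurs the same error once $T$ is large, before any thresholding.

To compare the two theorems, let $\mathcal R(p,s,\delta)$ be the supremum of
$$\limsup_{T\to\infty}\|\hat W^{(T)}-\tilde W\|_F^2/\Delta$$
over all admissible inputs on $p$ nodes with $\Delta\ge\delta$ and all their gradient runs.

**Corollary 1.** *Fix $\alpha\in[1/2,1)$.*

*(a) For large $p$, uniformly over $2\le s\le p$ and $0<\delta\le p^{-4}$,*
$$\mathcal R(p,s,\delta)=\Theta\big(\min\{p\log(1/\delta),\,p^2\}\big).$$

*(b) If $p\to\infty$ with $2\le s\le p$, $\log(1/\delta)/\log p\to\infty$, and $\log(1/\delta)/p\to0$, then*
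$$\underline c_\alpha-o(1)\le\frac{\mathcal R(p,s,\delta)}{p\log(1/\delta)}\le\bar c_\alpha+o(1).$$

*(c) The coefficient $\bar c_\alpha$ in Theorem 1(a) cannot be replaced by a number below $\underline c_\alpha$, even for gradient runs.*

Both constants tend to $1/4$ as $\alpha\to1$, so $1/4$ is the exact constant in the limit of slow annealing.

### 4.2 Loss of Almost the Whole Graph

The edges deleted in Theorem 2 are very light, so the error is large only in comparison with $\Delta$. Theorem 3 shows that the error can also be nearly the whole input. It is proved in Appendix D.

**Theorem 3.** *There is an absolute constant $C$ such that, for all sufficiently large $p$ and all $s\ge p$, some admissible input on $p$ nodes has the following properties. Its nonzero weights are $1$, $1/2$, and a number $b=\Theta((\log p)^{-1/4})$. Deleting one edge makes it acyclic. For every gradient run with $\eta\le1/p$ and every $T\ge1$,*
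$$\|\hat W^{(T)}\|_F^2\le\frac{C\sqrt{\log p}}{\min\{p,\log s\}}\,\|\tilde W\|_F^2 .$$
*Thresholding deletes the same entries for every $T$, and these entries of $W^{(T)}$ tend to zero as $T\to\infty$.*

At $s=p$, the layer retains an $O(1/\sqrt{\log p})$ fraction of the squared norm, while the nearest DAG retains a fraction tending to one. Even keeping the heavier of the upper and lower triangles of $\tilde W$ retains one half.

## 5 RELATED WORK

We know of no earlier approximation ratio, or matching lower bound, for path-following with a smooth acyclicity penalty. The closest work is Deng et al. (2023a), who prove global optimality of a homotopy method for a least-squares score on two nodes. Bello et al. (2022) and Ng et al. (2022) study convergence to acyclic matrices. Wei et al. (2020) and Deng et al. (2023b) study local optimality. Dong and Sebag (2022) also project onto DAGs with a smooth penalty, while Gillot and Parviainen (2022) use feedback arc set heuristics.

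Wu et al. (2026) show that symmetry can stop a smooth constraint from choosing between edges. Our examples do not rely on ties. Their analysis of an isolated cycle uses conserved differences of squared weights, an idea also found in Du et al. (2018). The invariant behind Theorem 1(c) is a one-sided analogue for general graphs. The proof of Theorem 1(a) charges each step to an optimal solution, as in the analysis of greedy set cover (Chvátal, 1979).

Feedback arc set has a polynomial-time $O(\log p\log\log p)$ approximation (Seymour, 1995; Even et al., 1998). Constant ratios are ruled out under the Unique Games Conjecture (Guruswami et al., 2011), and a recent preprint announces NP-hardness of every constant ratio for the vertex version (OpenAI, 2026). Our lower bounds concern one family of algorithms, but they are polynomial in $p$ and need no complexity assumption.

## 6 SUMMARY

For admissible inputs and stationary inner solutions, the convergence and feasibility guarantees of the projection layer can be strengthened to an approximation guarantee. In the ranges of Corollary 1, that guarantee can be improved only by a constant factor. The exact constant for a fixed decay factor remains open, as does the worst-case ratio for $s=1$.

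## References

Bello, K., Aragam, B., and Ravikumar, P. (2022). DAGMA: Learning DAGs via M-matrices and a log-determinant acyclicity characterization. *NeurIPS*.

Chvátal, V. (1979). A greedy heuristic for the set-covering problem. *Mathematics of Operations Research* 4.

Deng, C., Bello, K., Aragam, B., and Ravikumar, P. (2023a). Global optimality in bivariate gradient-based DAG learning. arXiv:2306.17378.

Deng, C., Bello, K., Aragam, B., and Ravikumar, P. (2023b). Optimizing NOTEARS objectives via topological swaps. arXiv:2305.17277.

Dong, S. and Sebag, M. (2022). From graphs to DAGs: A low-complexity model and a scalable algorithm. arXiv:2204.04644.

Du, S. S., Hu, W., and Lee, J. D. (2018). Algorithmic regularization in learning deep homogeneous models: Layers are automatically balanced. *NeurIPS*.

Even, G., Naor, J., Schieber, B., and Sudan, M. (1998). Approximating minimum feedback sets and multicuts in directed graphs. *Algorithmica* 20.

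Gillot, P. and Parviainen, P. (2022). Learning large DAGs by combining continuous optimization and feedback arc set heuristics. *AAAI*. arXiv:2107.00571.

Guruswami, V., Håstad, J., Manokaran, R., Raghavendra, P., and Charikar, M. (2011). Beating the random ordering is hard: Every ordering CSP is approximation resistant. *SIAM Journal on Computing* 40.

Ng, I., Ghassami, A., and Zhang, K. (2020). On the role of sparsity and DAG constraints for learning linear DAGs. arXiv:2006.10201.

Ng, I., Lachapelle, S., Ke, N. R., Lacoste-Julien, S., and Zhang, K. (2022). On the convergence of continuous constrained optimization for structure learning. *AISTATS*.

OpenAI (2026). Constant-factor hardness of directed feedback vertex set. Preprint, github.com/openai/math.

Seymour, P. D. (1995). Packing directed circuits fractionally. *Combinatorica* 15.

Thompson, R., Bonilla, E. V., and Kohn, R. (2024). Contextual directed acyclic graphs. *AISTATS*. arXiv:2310.15627.

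Thompson, R., Bonilla, E. V., and Kohn, R. (2025). ProDAG: Projected variational inference for directed acyclic graphs. *NeurIPS*. arXiv:2405.15167.

Wei, D., Gao, T., and Yu, Y. (2020). DAGs with no fears: A closer look at continuous optimization for learning Bayesian networks. arXiv:2010.09133.

Wu, R., Chen, Z., Xie, H., Lian, D., and Chen, E. (2026). Support selection beyond smooth DAG exactness: Completion geometry, score margins, and selective certificates. arXiv:2608.08103.

Zheng, X., Aragam, B., Ravikumar, P., and Xing, E. P. (2018). DAGs with NO TEARS: Continuous optimization for structure learning. *NeurIPS*.

## A PROOF OF THEOREM 1

### A.1 Preliminary Lemmas

The algorithm commutes with sign changes of individual entries, so we assume $\tilde W\ge0$. Let $\mathcal W=\{W:0\le W\le\tilde W\}$, with entrywise inequalities. For an edge set $A$, let $W_A$ be $W$ with the entries outside $A$ set to zero. Write

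$$E_\mu(W):=\frac2\mu f_\mu(W)=\|W-\tilde W\|_F^2+\frac{2h(W)}\mu,\qquad R:=(sI-W\circ W)^{-1}.$$

The Neumann series shows that $R\ge0$ on $\mathbb W^s$. For $e=(j,k)$, put $q_e=2R_{kj}$, so that $\partial_eh=q_ew_e$. The *load* on $e$ is
$$\varphi_e:=\frac{w_e\,\partial_eh}{\mu}=\frac{q_ew_e^2}{\mu}.$$
At a stationary point of $f_\mu$,

$$w_e=\frac{\tilde w_e}{1+q_e/\mu},\qquad\varphi_e=w_e(\tilde w_e-w_e)\le\frac{\tilde w_e^2}4.\tag{1}$$

In particular, all stationary points lie in $\mathcal W$.

**Lemma 1.** *Let $W\in\mathbb W^s$, and let $A$ be an edge set meeting every cycle of $W$. Then $2h(W)/\mu\le\sum_{f\in A}\varphi_f$, and $\varphi_e\le\sum_{f\in A}\varphi_f$ for every edge $e$.*

*Proof.* We have

$$h(W)=\sum_{\ell\ge1}\frac{\operatorname{tr}\big((W\circ W)^\ell\big)}{\ell s^\ell}.\tag{2}$$

This is a sum of nonnegative monomials indexed by closed walks. The operator $w_e\partial_e$ multiplies a monomial by twice the number of times its walk uses $e$. A closed walk with nonzero monomial uses $A$ at least once, which gives the first claim. If it uses $e$ exactly $m$ times, it splits into $m$ closed walks, each of which uses $A$. This gives the second claim. ∎

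**Lemma 2.** *For an admissible input, $\mathcal W\subset\mathbb W^s$ and $\|R\|_2\le1$ on $\mathcal W$. Gradient descent with $\eta\le1/4$ and $\mu\le1$ preserves $\mathcal W$. Gradient runs exist and are local.*

*Proof.* On $\mathcal W$, we have $\|W\circ W\|_2\le(\|\tilde W\|_1\|\tilde W\|_\infty)^{1/2}\le s-1$. This proves the first statement and gives $q_e\le2$. With $\tau=\eta\mu$, the gradient update is

$$w_e^+=(1-\tau-\eta q_e)w_e+\tau\tilde w_e,\qquad\text{where }\tau+\eta q_e\le3/4.\tag{3}$$

Hence $W^+\in\mathcal W$.

The derivative of $\nabla h$ in direction $V$ is
$$2R^\top\circ V+4\big(R(W\circ V)R\big)^\top\circ W,$$
whose Frobenius norm is at most $6\|V\|_F$. Thus $\nabla f_\mu$ is $7$-Lipschitz on the convex set $\mathcal W$, and
$$f_\mu\big(W-\eta'\nabla f_\mu(W)\big)\le f_\mu(W)-\tfrac{\eta'}8\|\nabla f_\mu(W)\|_F^2\qquad(0\le\eta'\le\eta).$$
The polygonal path through the iterates therefore stays in the initial sublevel set. Since $f_\mu\ge0$, the gradients tend to zero. Accumulation points exist by compactness, are stationary, and lie in the closure of the path, which is a connected subset of the sublevel set. ∎

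### A.2 Proof of Main Result

Fix a topological order of a nearest DAG, and let $A$ be the set of all backward pairs. Then $\|\tilde W_A\|_F^2=\Delta$. Write $E_t=E_{\mu_t}(W^{(t)})$ and $H_t=2h(W^{(t)})/\mu_t$. The descent property, Lemma 1, and (1) give

$$E_{t+1}\le E_{\alpha\mu_t}(W^{(t)})=E_t+\beta H_t,\qquad H_t\le\Delta/4.\tag{4}$$

**Part (a).** By (4), it suffices to show that $E_1\le4\Delta$. Let $W=W^{(1)}$, and let $R^0$ be the matrix $R$ evaluated at $W-W_A$. Then
$$R-R^0=R(W_A\circ W_A)R^0,$$
so $\|R-R^0\|_F\le\|W_A\|_F$. For a forward pair $e=(j,k)$, we have $R^0_{kj}=0$. Stationarity with $\mu_1=1$ then gives
$$0\le\tilde w_e-w_e=2R_{kj}w_e\le2(R-R^0)_{kj}.$$
The forward pairs therefore contribute at most $4\|W_A\|_F^2$ to the squared error. Bounding $H_1$ by Lemma 1, we obtain
$$E_1\le\sum_{e\in A}\big[4w_e^2+(\tilde w_e-w_e)^2+w_e(\tilde w_e-w_e)\big]\le4\Delta .$$
The last step holds because each summand is convex in $w_e\in[0,\tilde w_e]$, with endpoint values $\tilde w_e^2$ and $4\tilde w_e^2$.

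**Part (b).** Let $\theta_t\le1$ be the threshold for $W^{(t)}$. If $\theta_t>0$, some cycle has all weights at least $\theta_t$. Hence (2) gives $h(W^{(t)})\ge(\theta_t^2/s)^p$. By (4), $h(W^{(t)})\le\mu_t\Delta/8\le2^p\mu_t$. Thus $\theta_t^2\le2s\mu_t^{1/p}$.

Let $T_0$ be the first step with $\log(1/\mu_{T_0})\ge p\Lambda$. For $t\ge T_0$,
$$\theta_t\le p^{-2}\sqrt\Delta\,\alpha^{(t-T_0)/(2p)}.$$
The entries that are at most $\theta_t$ meet every cycle of $W^{(t)}$. Lemma 1, (1), and Cauchy–Schwarz give $H_t\le p\theta_t\sqrt{E_t}$. By (4), it follows that
$$\sqrt{E_{t+1}}\le\sqrt{E_t}+\beta p\theta_t/2 .$$
Summing and using $1/(1-e^{-x})\le1+1/x$, we find for $T\ge T_0$ that
$$\sqrt{E_T}-\sqrt{E_{T_0}}\le\frac{\beta\sqrt\Delta}{2p}\Big(1+\frac{2p}{\log(1/\alpha)}\Big)\le1.75\sqrt\Delta .$$
The proof of (a) gives $E_{T_0}\le(4.25+\bar c_\alpha p\Lambda)\Delta$. Thresholding moves $W^{(T)}$ by at most $p\theta_T\le\sqrt\Delta/2$. The claim follows because $\sqrt{4.25}+1.75+0.5<5$.

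**Part (c).** Fix $e\notin A$ with $D^*:=\tilde w_e-\sqrt{2\Delta}>0$. For a gradient descent iterate, let $\nu=\|W_A\|_F$ and $D=w_e-\sqrt2\,\nu$. We claim that

$$D\ge0\quad\Longrightarrow\quad D^+\ge(1-\tau)D+\tau D^*.\tag{5}$$

If $\nu=0$, Lemma 1 gives $q_ew_e=0$, and (5) follows from (3). Otherwise, let $M=\eta\sum_{f\in A}q_fw_f^2$. Since $\eta q_f\le1-\tau$, we have $M\le(1-\tau)\nu^2$ and
$$\sum_{f\in A}(1-\tau-\eta q_f)^2w_f^2\le(1-\tau)^2\nu^2-(1-\tau)M\le\Big((1-\tau)\nu-\frac M{2\nu}\Big)^2 .$$
By (3) and the triangle inequality,
$$\nu^+\le(1-\tau)\nu-\frac M{2\nu}+\tau\sqrt\Delta .$$
Lemma 1 and $D\ge0$ give $\eta q_ew_e\le M/w_e\le M/(\sqrt2\,\nu)$, so
$$w_e^+\ge(1-\tau)w_e-\frac M{\sqrt2\,\nu}+\tau\tilde w_e .$$
Combining the last two displays proves (5).

Initially $D=0$. By (5), $D\ge D^*$ at $W^{(1)}$ and at all later iterates. Hence $w_e^{(T)}\ge\tilde w_e-\sqrt{2\Delta}$. Also $w_e^{(T)}>\|W^{(T)}_A\|_F\ge\theta_T$, so $e$ survives thresholding.

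Every remaining entry has $\tilde w_e\le\sqrt{2\Delta}$, and its error is at most $\tilde w_e$. This proves the entrywise bound. The total squared error is at most $\Delta$ on $A$ and $2\Delta\binom p2$ outside $A$, and thus at most $p^2\Delta$. ∎

## B PROOF OF PROPOSITION 1

The $\ell_1$ projection is soft thresholding, so it preserves acyclicity. Stack the matrices $\tilde W_i$, $\hat W_i$, and $W_i^\star$ into vectors $w$, $z$, and $x$. Let $y$ attain $\Delta^\star$, and put $d=z-x$. Expanding both sides verifies that
$$\|w-x\|^2=\|w-z\|^2+\|w-y\|^2+2\langle d,y-x\rangle-\|w-y-d\|^2 .$$
Since $x$ is the projection of $z$ onto a convex set containing $y$, we have $\langle d,y-x\rangle\le0$. Finally, $\|w-z\|^2\le r\sum_i\Delta_i\le r\Delta^\star$ and $\|w-y\|^2=\Delta^\star$. ∎

## C PROOF OF THEOREM 2

### C.1 Graphs with a Bottleneck

In both of our examples, all cycles pass through one edge, the *bottleneck*. Each cycle $k$ also has a designated edge, its *chord*, that lies on no other cycle. Let $b_k$ and $y_k$ be the weights of this chord in $\tilde W$ and $W$, and let $P_k$ be the set of other edges of the cycle. For $W\in\mathcal W$, define

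$$Z_k=\frac{y_k^2}s\prod_{e\in P_k}\frac{w_e^2}s,\qquad Z=\sum_kZ_k,\qquad r_k=\frac2{\mu s(1-Z)}\prod_{e\in P_k}\frac{w_e^2}s .$$

No two cycles are vertex-disjoint, so expanding the determinant gives $h=-\log(1-Z)$. Differentiating, we obtain for chords $k$ and other edges $e$ that

$$q_k=\mu r_k,\qquad\varphi_k=r_ky_k^2=\frac{2Z_k}{\mu(1-Z)},\qquad\varphi_e=\sum_{k:\,e\in P_k}\varphi_k.\tag{6}$$

At a stationary point, $y_k=b_k/(1+r_k)>0$. If every chord is then lighter than every non-chord edge, thresholding deletes exactly the chords.

### C.2 Construction

Let $\gamma\in(0,1/10]$ be a small constant, chosen below. Set
$$N=KJ,\qquad L=\gamma N,\qquad c=\tfrac\gamma4e^{-\gamma J/2},\qquad a=\gamma c/N .$$
Define $\chi(\ell)=\min\{1,\gamma(L-\ell)\}$ on $[0,L]$ and $\chi=0$ elsewhere. The nodes are $o$, $u_0,\dots,u_{K-1}$, and $v_0,\dots,v_{J-1}$. The edges are as follows.

| Edge | Role | Weight |
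|---|---|---|
| $o\to u_0$ | bottleneck | $a$ |
| $u_{i-1}\to u_i$ | link | $\sqrt s\,e^{-\gamma J/2}$ |
| $v_j\to o$ | link | $\frac\gamma4e^{-\gamma j/2}$ |
| $u_i\to v_j$ | chord $k=iJ+j$ | $b_k=a\sqrt{\rho\gamma\chi(\gamma k)}$ |

The links $u_{i-1}\to u_i$ have weight at most $1/2$, and the chords have total weight at most $Na\le1/2$. The column of $o$ sums to at most $\frac\gamma4(1+2/\gamma)\le1$. All row and column sums are therefore at most one, so the input is admissible.

There are at most $N$ links, each of weight at least $c>a$. Since $\chi$ is nonincreasing on $[0,L]$, the total squared chord weight $B=\sum_kb_k^2$ satisfies

$$\rho(L-1/\gamma)a^2\le B\le\rho La^2.\tag{7}$$

As $L\ge K\log8$, taking $K\ge C$ ensures that $B>a^2$. A feedback arc set must contain the bottleneck, a link, or all the chords. Hence the nearest DAG deletes only the bottleneck, and $\Delta=a^2$.

For $W\in\mathcal W$ with positive bottleneck and links, write the bottleneck weight as $ax$. Then

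$$\log\big((1-Z)r_k\big)=S+2\log x-\gamma k-\xi_k,\qquad S:=\log\frac{\gamma^2a^2}{8s^3\mu},\tag{8}$$

where $\xi_k$ is the sum of $2\log(\tilde w_e/w_e)$ over the links of cycle $k$.

If $W\in\mathcal W$ and $\|W-\tilde W\|_F^2\le Na^2$, then Cauchy–Schwarz gives

$$\sum_{\text{links}}(1-w_e/\tilde w_e)\le\frac{Na}c=\gamma,\qquad\text{and hence}\qquad0\le\xi_k\le4\gamma.\tag{9}$$

### C.3 Barrier Lemma

In this subsection, $O(\cdot)$ hides absolute constants. Let $\sigma(\ell)=e^\ell/(1+e^\ell)$, and define
$$V(\ell)=a^{-2}\sum_kb_k^2\,\sigma(\ell-\gamma k).$$
The function $\ell'\mapsto\chi(\ell')\sigma'(\ell-\ell')$ has total variation at most one. Comparing its Riemann sum with its integral gives $V'=\rho\,(\chi*\sigma')+O(\gamma)$. Also $\chi(\ell')\le\chi(\ell)+\gamma(\ell-\ell')$ whenever $\ell'\le\ell$. Since $\sigma'$ is a probability density,

$$0\le V'\le\rho+O(\gamma),\qquad V'(\ell')\le V'(\ell)+O(\gamma)\quad\text{for }\ell-2\le\ell'\le\ell.\tag{10}$$

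Let $\mathcal U$ be the open set of matrices with $w_e>\tilde w_e/2$ on the bottleneck and on all links.

**Lemma 3.** *Let $\gamma$ be sufficiently small in terms of $\alpha$ and $\rho$. Let $W^\circ\in\mathcal U$ be a stationary point of $f_\mu$, where $\mu\le1$. Then $E_{\alpha\mu}(W)>E_{\alpha\mu}(W^\circ)$ for every $W\in\partial\mathcal U\cap\mathbb W^s$.*

*Proof.* We use the inequality

$$(b-y)^2+ry^2\ge b^2\sigma(\log r),\qquad\text{with equality at }y=b/(1+r).\tag{11}$$

**Value at $W^\circ$.** Let the bottleneck weight of $W^\circ$ be $ax$, so $1/2<x\le1$. By (1), (6), and Lemma 1,
$$\frac{2h}\mu\le\sum_kr_ky_k^2=a^2x(1-x)\le\frac{a^2}4 .$$
Each link has load at most $a^2/4$ and weight above $c/2$. By (1), its error is at most $a^2/(2c)$. The links therefore contribute at most $Na^4/(4c^2)\le\gamma a^2$ to the squared error. The equality case of (11) now gives

$$E_{\alpha\mu}(W^\circ)\le a^2\big[\gamma+(1-x)^2+\beta x(1-x)\big]+\sum_kb_k^2\sigma(\log r_k)\le a^2+B\le Na^2.\tag{12}$$

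Thus (9) applies to $W^\circ$. Also $-\log(1-Z)=h\le a^2/8\le\gamma$. With $\ell^\circ=S+2\log x$, equation (8) yields

$$|\log r_k-(\ell^\circ-\gamma k)|\le4\gamma.\tag{13}$$

At stationarity, $r_ky_k^2=b_k^2\sigma'(\log r_k)$. Since $|(\log\sigma')'|\le1$, we deduce from (10), (12), and (13) that

$$x(1-x)=V'(\ell^\circ)+O(\gamma)\le\rho+O(\gamma)\tag{14}$$

and

$$a^{-2}E_{\alpha\mu}(W^\circ)\le(1-x)^2+\beta x(1-x)+V(\ell^\circ)+O(\gamma).\tag{15}$$

**Value on the boundary.** Suppose that $W\in\partial\mathcal U\cap\mathbb W^s$ satisfies $E_{\alpha\mu}(W)\le E_{\alpha\mu}(W^\circ)$. Clip each entry to $[0,\tilde w_e]$. This keeps $W$ in $\partial\mathcal U$ and, by (2), does not increase $E_{\alpha\mu}$. We may therefore assume $W\in\mathcal W$.

By (12), the bound (9) applies to $W$. No link is at half its input weight, so the bottleneck has weight $a/2$. Use $h\ge Z$, and apply (11) to each chord with $r=(1-Z)r_k$ evaluated at $W$. By (8) and (9),
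$$a^{-2}E_{\alpha\mu}(W)\ge a^{-2}E_\mu(W)\ge\tfrac14+V\big(\ell^\circ-2\log(2x)-4\gamma\big).$$
Here $2\log(2x)+4\gamma\le2$. By (10) and (14), the last term is at least
$$V(\ell^\circ)-2x(1-x)\log(2x)-O(\gamma).$$
Comparing with (15) gives $g_\alpha(x)\le O(\gamma)$.

On the other hand, (14) gives $x(1-x)\le(\rho+\underline c_\alpha)/2<\underline c_\alpha$ for small $\gamma$. Since $x>1/2$ and $g_\alpha$ is increasing, $g_\alpha(x)$ is at least a positive constant depending only on $\alpha$ and $\rho$. This is a contradiction for small $\gamma$. ∎

### C.4 Proof of Main Result

We first check that $W^{(1)}\in\mathcal U$. Theorem 1(a) bounds its squared error by $4a^2\le Na^2$, so (9) handles the links. For the bottleneck, (1) and (6) give $x>0$ and $a^2x(1-x)=2Z/(1-Z)$. Moreover, $Z\le a^2x^2B$ and $B\le\gamma^2$. Hence $1-x\le4B<1/2$.

Suppose now that $W^{(t)}\in\mathcal U$. By Lemma 3, the sublevel set for step $t+1$ avoids $\partial\mathcal U$. Its component containing $W^{(t)}$ is therefore contained in $\mathcal U$. By induction, every local run satisfies $W^{(T)}\in\mathcal U$ for all $T\ge1$.

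The bottleneck and links of $W^{(T)}$ are heavier than $a/2$, and its chords are lighter than $a/2$. Thresholding thus deletes exactly the $KJ$ chords. The squared error is at least $B$, and (7) gives the first bound.

For the second bound, (13) gives $\log r_k\ge S-\gamma k-2$ at $W^{(T)}$. Therefore
$$(b_k-y_k)^2=b_k^2\Big(\frac{r_k}{1+r_k}\Big)^2\ge b_k^2\big(1-2e^{2+\gamma k-S}\big).$$
Let $M=\min\{S,L-1/\gamma\}$, and sum over the $k$ with $0\le\gamma k\le M$. These chords have $b_k^2=\rho\gamma a^2$, so
$$\|W^{(T)}-\tilde W\|_F^2\ge\rho a^2\big(M-2e^2(1+\gamma)\big).$$
This inequality is trivial if $M<0$. Since $S=\log(\Delta/(s^3\mu_T))-\log(8/\gamma^2)$, the second bound follows for a large enough $C$. ∎

### C.5 Proof of Corollary 1

Write $\ell=\log(1/\delta)$. For $s\le p$ and $\Delta\ge\delta$, we have $\Lambda\le\ell+\log(2p^5)$. The upper bounds follow from Theorem 1(b) and (c). For the lower bounds, fix $\rho\in(0,\underline c_\alpha)$ and apply Theorem 2.

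For (a), take $J=\lfloor\min\{p/2,\ell/(3\gamma)\}\rfloor$ and $K=p-J-1$. Since $\ell\ge4\log p$, for large $p$ we have $\gamma J\ge\log(4s)$ and
$$\log(1/\Delta)\le\ell/3+2\log p+2\log\ell+O(1)\le\ell .$$
Thus $\Delta\ge\delta$, and the ratio is $\Omega(p\min\{p,\ell\})$.

For (b), take $J=\lfloor(\ell-5\log p)/\gamma\rfloor=o(p)$ and $K=p-J-1$. For large $p$, we again have $\gamma J\ge\log(4s)$, and $\log(1/\Delta)\le\ell-\log p+O(1)\le\ell$. Also $\gamma KJ\sim p\ell$. The claim follows because $\rho<\underline c_\alpha$ is arbitrary.

For (c), fix $s$ and $J$, and take $K=\lceil\log(1/\mu_T)/(\gamma J)\rceil$ with $T\to\infty$. Then $\log(1/\Delta)=O(\log T)$, so $W^{(T)}$ has ratio at least $\rho\log(1/\mu_T)-O(\log T)$. ∎

## D PROOF OF THEOREM 3

### D.1 Construction

Let $J=\lfloor\min\{p/2,(\log s)/7\}\rfloor$ and $K=p-J$. Take the path
$$v_J\to\dots\to v_1\to u_1\to\dots\to u_K,$$
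which we call the *spine*. Its edges between two $v$ nodes have weight $1/2$, and its other edges have weight $1$. Add all $KJ$ chords $u_i\to v_j$, each of weight $b$. Section C.1 applies, with bottleneck $v_1\to u_1$.

We choose an absolute constant $\kappa\in(0,1/50]$ and the value $b=\Theta((\log p)^{-1/4})$ below. For large $p$, they satisfy $1/p\le b^2\le\kappa/2$. The constants $C_1,C_2,C_3$ and those hidden in $O(\cdot)$ in Section D.2 use only these inequalities, so the choices are not circular. Row and column sums are at most $1+pb\le p-1$, so the input is admissible.

For a spine edge $e$, let $\underline w_e$ be the larger root of $w(\tilde w_e-w)=\kappa$. Then $0.9\,\tilde w_e\le\underline w_e<\tilde w_e$. Define $\zeta=\zeta(\mu)\in(0,1/2)$ by
$$\frac{2\zeta}{\mu(1-\zeta)}=\kappa .$$
Call $W\in\mathcal W$ *safe for $\mu$* if

$$\text{(i) }\ w_e\ge\underline w_e\ \text{ on the spine},\qquad\text{(ii) }\ \sum_k\max\{Z_k,\zeta/p^4\}\le\zeta .$$

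Condition (ii) keeps every load at most $\kappa$. We will show that gradient descent preserves both conditions.

### D.2 Preliminary Lemmas

**Lemma 4.** *If $W\in\mathcal W$ satisfies (i), then $|\log r_k-\log r_{k'}|\ge\frac12|P_k\triangle P_{k'}|\ge\frac12$ for all $k\ne k'$.*

*Proof.* Let the two chords be $u_i\to v_j$ and $u_{i'}\to v_{j'}$. Then $d:=|P_k\triangle P_{k'}|=|i-i'|+|j-j'|$. Put $m=|i+j-i'-j'|$.

If $m=0$, the two paths differ by exchanging $d/2$ edges of squared weight at least $0.81$ for $d/2$ edges of squared weight at most $0.25$. The claim follows from $\log(0.81/0.25)>1$.

If $m\ge1$, then $d\le m+2J\le3Jm$. All squared spine weights lie in $[1/5,1]$, so
$$|\log r_k-\log r_{k'}|\ge m\log s-d\log5\ge(7/3-\log5)d\ge d/2.\qquad∎$$

Write $m_k=\min\{r_k,1/r_k\}$. Under (i), Lemma 4 implies for every $M>0$ that

$$\sum_km_k(1+|\log r_k|)=O(1),\qquad\sum_{k:\,r_k\le M}r_k\le3M,\qquad\#\{k:m_k>p^{-4}\}=O(\log p).\tag{16}$$

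**Lemma 5.** *For suitable $\kappa$ and $b$ and all large $p$, a gradient step on $f_\mu$ with $\mu\le1$ and $\eta\le1/p$ preserves safety for $\mu$.*

*Proof.* Let $W$ be safe, and put $\tau=\eta\mu\le1/p$. Define
$$\omega=\frac2{\mu(1-Z)},\qquad\Phi=\sum_k\varphi_k=\omega Z,\qquad\epsilon=\frac{\omega\zeta}{p^4},\qquad G=\omega\zeta-\sum_k\max\{\varphi_k,\epsilon\}.$$
Condition (ii) gives $G\ge0$ and $Z\le\zeta$. Hence $\Phi\le\kappa$ and $\kappa/2\le\omega\zeta\le\kappa$. There are at most $p^2$ chords, so

$$\kappa-\Phi=\frac{\omega\zeta-\Phi}{1-\zeta}\le2(G+p^2\epsilon)\le2G+p^{-2}.\tag{17}$$

The spine and chord updates are
$$w_e^+=w_e+\tau\Big(\tilde w_e-w_e-\frac{\varphi_e}{w_e}\Big),\qquad y_k^+=y_k+\tau\big(b-(1+r_k)y_k\big),$$
where $\varphi_e\le\kappa$ and, by (3), $\tau(1+r_k)\le1$. The map $w\mapsto w+\tau(\tilde w_e-w-\kappa/w)$ is increasing on $w>0$ and fixes $\underline w_e$. Hence (i) is preserved.

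We turn to (ii). Condition (i) gives $w_e(\tilde w_e-w_e)\le\kappa$ and $w_e^2\ge1/5$, so $w_e^+/w_e\le1+5\tau(\kappa-\varphi_e)$. Set
$$\varphi_k'=r_k(y_k^+)^2,\qquad\lambda_k=10\sum_{e\in P_k}(\kappa-\varphi_e).$$
Since $0\le\tau\lambda_k\le10\kappa\le1$, we have
$$\omega Z_k^+\le\varphi_k'e^{\tau\lambda_k}\le\varphi_k'(1+2\tau\lambda_k).$$
It therefore suffices to prove $X+Y\le G$, where
$$X=\sum_k\big[\max\{\varphi_k',\epsilon\}-\max\{\varphi_k,\epsilon\}\big],\qquad Y=2\tau\sum_k\varphi_k'\lambda_k .$$

Call a chord *overloaded* if $r_ky_k\ge2b$ and $\varphi_k\ge2\epsilon$. Such a chord has $r_k\ge2$. Let $Q$ be the sum of $r_k\varphi_k$ over the overloaded chords. Every chord has $\varphi_k\le b^2r_k$, and every chord that is not overloaded has

$$\varphi_k\le2\epsilon+4b^2m_k.\tag{18}$$

**Bound on $X$.** An overloaded chord has $y_k^+\le y_k(1-\tau r_k/2)$. Both $\varphi_k'$ and $\epsilon$ are then at most $\varphi_k(1-\tau r_k/2)$. Its contribution to $X$ is at most $-\tau r_k\varphi_k/2$.

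A chord contributes positively only if $y_k^+>y_k$. In that case $y_k^+\le b/(1+r_k)$, so
$$\varphi_k'\le b^2m_k,\qquad\varphi_k'-\varphi_k=r_k(y_k^++y_k)(y_k^+-y_k)\le2\tau b^2 .$$
A positive contribution also requires $b^2m_k>\epsilon$, which implies $m_k>p^{-4}$. By (16),
$$X\le\tau\big(C_1b^2\log p-Q/2\big).$$

**Bound on $Y$.** The previous paragraph shows that $\varphi_k'\le\bar\varphi_k:=\varphi_k+b^2m_k$ for every chord. Let $\ell_k=\min\{p,|\log r_k|\}$. Overloaded chords have $\ell_k\le r_k$. Using (16), (18), and $p^3\epsilon\le b^2$, we obtain
$$\sum_k\bar\varphi_k=O(\kappa),\qquad\sum_k\bar\varphi_k\ell_k\le Q+O(b^2).$$
Lemma 4 gives $|P_k\setminus P_{k'}|\le2(\ell_k+\ell_{k'})$. By (6),
$$\sum_{e\in P_k}(\kappa-\varphi_e)=|P_k|(\kappa-\Phi)+\sum_{k'}\varphi_{k'}|P_k\setminus P_{k'}|\le p(\kappa-\Phi)+2\sum_{k'}\bar\varphi_{k'}(\ell_k+\ell_{k'}).$$
Multiply by $20\tau\bar\varphi_k$, sum over $k$, and use (17) with $1/p\le b^2$. This gives
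$$Y\le C_2\tau\kappa\,(pG+Q+b^2).$$

**Choice of constants.** Fix $\kappa\le1/50$ with $C_2\kappa\le1/4$. Since $\tau p\le1$,

$$X+Y\le G/4+\tau\big(C_3b^2\log p-Q/4\big).\tag{19}$$

Now set $b^4=\kappa^2/(384\,C_3\log p)$.

If $G\ge\kappa/8$, the second term of (19) is at most $C_3\kappa(\log p)/p$, which is at most $G/2$ for large $p$.

If $G<\kappa/8$, then (17) gives $\Phi\ge\kappa/2$ for large $p$. By (16) and (18), the chords that are not overloaded carry total load $O(b^2)$, which is at most $\kappa/8$ for large $p$. By (16), the chords with $r_k\le\kappa/(24b^2)$ also carry total load at most $\kappa/8$. The remaining chords carry at least $\kappa/4$, so
$$Q\ge\frac\kappa4\cdot\frac\kappa{24b^2}=4C_3b^2\log p .$$
The second term of (19) is then nonpositive. In both cases $X+Y\le G$. ∎

### D.3 Proof of Main Result

On $\mathcal W$, the identity $R=(I+(W\circ W)R)/s$ and Cauchy–Schwarz bound the off-diagonal entries of $R$ by $\sqrt p/s\le p^{-1/2}$. By (1), $w_e^{(1)}\ge\tilde w_e/(1+2p^{-1/2})$. Thus $W^{(1)}$ satisfies (i) for large $p$.

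Suppose that $W^{(t)}$ satisfies (i). Stationarity gives $\varphi_k\le b^2m_k$, so (6) and (16) give $Z=O(\mu_tb^2)$. Meanwhile $\zeta(\mu_{t+1})\ge\mu_t\kappa/8$. Since $b\to0$, for large $p$ we have
$$Z+\zeta(\mu_{t+1})/p^2\le\zeta(\mu_{t+1}),$$
uniformly in $t$. Hence $W^{(t)}$ is safe for $\mu_{t+1}$. By Lemma 5, so are all gradient descent iterates of step $t+1$. Condition (i) is closed, so it holds at $W^{(t+1)}$.

By induction, every $W^{(T)}$ with $T\ge1$ has spine weights at least $0.45>b$. Thresholding therefore deletes exactly the chords, and
$$\frac{\|\hat W^{(T)}\|_F^2}{\|\tilde W\|_F^2}\le\frac p{KJb^2}\le\frac2{Jb^2}=O\Big(\frac{\sqrt{\log p}}{\min\{p,\log s\}}\Big).$$
Finally, the spine weights stay bounded away from zero while $\mu_T\to0$. Hence every $r_k\to\infty$, and every chord weight $y_k=b/(1+r_k)$ tends to zero. ∎
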